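\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Quantization on regular polygonal curves]
{Quantization for uniform distributions on regular polygonal curves:
the optimal sets of $n$-means for every $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study quadratic quantization for the uniform distribution on the boundary of a
regular polygon with $m\geq 3$ sides. First we prove that, for every $n\geq 2$, the
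Voronoi regions of an optimal set of $n$-means cut the boundary into $n$ arcs. Then we
show that there are exactly $m/\gcd(m,n)$ optimal sets, all rotations of one another.
We find the side on which each arc ends, and we identify the end points as the unique
solution of an explicit system of rational equations and inequalities. No symmetry of
the optimal set is assumed. Closed formulas follow when one of $m$ and $n$ divides the
other. Finally, for fixed $m$ we compute the $n$th quantization error up to $O(n^{-6})$
in every residue class of $n$ modulo $m$. For the hexagon, these results extend a
theorem of Pena, Rodrigo, Roychowdhury, Sifuentes, and Suazo from $n=6k$ to all $n$,
and correct the sets of four- and five-means and the count of optimal sets given by
those authors.
\end{abstract}

\maketitle

\section{Introduction}

To quantize a probability distribution is to replace it by finitely many points with the
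least possible mean squared error. The subject comes from signal compression (see
\cite{GG,GN}), and its mathematical theory is presented in \cite{GL}. When the
distribution lives on a curve, one may think of placing $n$ stations in the plane to serve
users spread along a road. The error is not a convex function of the stations, so neither
symmetry nor stationarity of a configuration shows that it is optimal.

Rosenblatt and Roychowdhury \cite{RR} considered the uniform distributions on a segment,
on a circle, and, for $n\leq 6$ and for multiples of three, on the boundary of an
equilateral triangle. Pena, Rodrigo, Roychowdhury, Sifuentes, and Suazo
\cite[Theorem~3.8]{PRRSS} gave the optimal set of $n$-means and the error for the boundary
of a regular hexagon when $n=6k$, and they proposed optimal sets for $n\leq 5$. Hansen,
Marquez, Roychowdhury, and Torres \cite{HMRT} extended that theorem to a regular $m$-gon
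and $n=mk$; theirs is the most general earlier result that we know. In \cite{PRRSS} and
\cite{HMRT} the form of the Voronoi regions for $n=mk$ is inferred from the symmetry of
the polygon (see \cite[Remark~2.2]{HMRT}), and the error is then minimized over one
parameter. For the other residues of $n$, descriptions of the optimal sets are stated
without proof in \cite[Remark~2.3.9]{RR} and \cite[Remark~3.9]{PRRSS}. All $n\geq m$ have
been treated in the conditional problem, in which the vertices are required to belong to
the quantizer (see \cite{BCDR,HNPR}). There the error splits into independent
contributions of the sides. In the problem studied here, adjacent sides interact through
the point that serves their common vertex.

The present paper treats all $m\geq 3$ and all $n\geq 2$; for $n=1$ the optimal point is
the center. Section~\ref{sec:pre} fixes the notation and proves two inequalities for arcs.
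Section~\ref{sec:cells} shows that the Voronoi regions of an optimal set cut the boundary
into $n$ arcs. Section~\ref{sec:main} contains the main result, Theorem~\ref{main}. It says
that the optimal set is unique up to rotation, that there are exactly $m/\gcd(m,n)$ optimal
sets, and that, with a suitable numbering, the $i$th arc begins in the interior of side
number $\lfloor im/n\rfloor$. Among the configurations with this property, the optimal one
is the only critical point of the error with positive semidefinite Hessian.
Proposition~\ref{closed} gives closed formulas when $m\mid n$ or $n\mid m$; the first of
these is the formula of \cite{PRRSS,HMRT}, now with a proof of global optimality. For the
remaining pairs $(m,n)$ we do not claim a closed formula. Remark~\ref{hex} lists the
resulting corrections to \cite{PRRSS}. In Section~\ref{sec:asy} we compute the error for
fixed $m$ and large $n$ up to $O(n^{-6})$.

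The ordering argument in Lemma~\ref{order} and Proposition~\ref{pattern} is borrowed from
Aubry--Mather theory (see \cite{AL,B,M}). The quadrangle inequality behind it is familiar
in quantization on the line (see \cite{W}). What has to be added is the proof that this
argument applies to polygons, and a reason for uniqueness, which ordering alone does not
give. That reason is the sign of a fourth derivative, found in Lemma~\ref{fourth}.

\section{Preliminaries}\label{sec:pre}

Let $P$ be a Borel probability measure on $\R^2$ whose support is compact and infinite. Its
$n$th \emph{quantization error} is
\[
V_n=\inf\Big\{\int\min_{a\in\alpha}\|z-a\|^2\,dP(z):\ \alpha\subset\R^2,\
1\leq\operatorname{card}(\alpha)\leq n\Big\},
\]
and a set $\alpha$ attaining the infimum is an \emph{optimal set of $n$-means}. The
\emph{Voronoi region} $M(a|\alpha)$ is the closed convex set of points that are at least
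as near to $a$ as to any other element of $\alpha$. We use the following standard facts
(see \cite[Section~4]{GL}).

\begin{prop}\label{basic}
Optimal sets of $n$-means exist, and each has exactly $n$ elements. If $\alpha$ is
optimal, then each region $M(a|\alpha)$ has positive probability and has $P$-centroid $a$,
and two different regions meet in a set of probability zero.
\end{prop}

Identify $\R^2$ with $\mathbb C$, fix $m\geq 3$, and put
\[
\theta=\frac{\pi}{m},\qquad R=\frac1{2\sin\theta},\qquad \kappa=\sin^2\theta,\qquad
w=\Big(1-\frac{3\kappa}4\Big)^{-1/2}.
\]
Let $\gamma:\R\to\mathbb C$ satisfy $\gamma(j)=Re^{2\ii j\theta}$ for $j\in\Z$ and be
affine between consecutive integers. Then $\gamma$ parametrizes by arc length the boundary
$L$ of a regular $m$-gon with sides of length one. We call $\gamma([j,j+1])$
\emph{side $j$}. From now on $P$ is the uniform distribution on $L$.

Arcs are closed and have positive length. For a finite union $S$ of arcs, let $|S|$ be its
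length, $c(S)$ its centroid, and $I(S)=\int_S\|z-c(S)\|^2ds$. Then
$\int_S\|z-a\|^2ds=I(S)+|S|\,\|c(S)-a\|^2$, and for nonoverlapping $S_1,S_2$,
\begin{equation}\label{merge}
I(S_1\cup S_2)=I(S_1)+I(S_2)+\frac{|S_1||S_2|}{|S_1|+|S_2|}\,\|c(S_1)-c(S_2)\|^2 .
\end{equation}
Every partition of $L$ into $n$ such sets satisfies $\sum I(S_i)\geq mV_n$, with equality
for the Voronoi partition of an optimal set.

A \emph{corner with arms} $a,b\geq0$ is an arc made of two segments, of lengths $a$ and
$b$, that issue from a vertex along its two sides. Direct integration shows that $I$ takes
on it the value
\begin{equation}\label{J}
J(a,b)=\frac{(a+b)^3}{12}-\frac{\kappa a^2b^2}{a+b}\ \geq\ \frac{(a+b)^3}{12w^2},
\end{equation}
with equality when $a=b$. On a segment of length $d$ it takes the value $d^3/12$.

In the next two lemmas $\Gamma$ is an arc of length $\ell$ with ends $A\neq B$, and
$D=\|A-B\|$. The ratio $\ell/D$ has been studied under the name geometric dilation (see
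\cite{G}); we prove the bounds that we need.

\begin{lemma}\label{chord}
If $\Gamma$ is a corner, then $D\geq\ell\cos\theta$. If $\Gamma$ contains at least two
vertices and $\ell\leq m/2$, then $D\geq\ell(m-\ell)/m$. In particular, $\ell\leq 2D$ for
every corner and for every arc of length at most $m/2$.
\end{lemma}

\begin{proof}
Suppose that an arc runs from side $0$ to side $j$, where $1\leq j\leq m-1$. After a
rotation,
\begin{equation}\label{coord}
A=e^{-\ii j\theta}\big(\tfrac12\cot\theta-\ii s\big),\qquad
B=e^{\ii j\theta}\big(\tfrac12\cot\theta+\ii t\big),\qquad \ell=j+s+t,
\end{equation}
with $|s|,|t|\leq\frac12$. Hence
\[
D\geq\operatorname{Im}(B-A)=\cot\theta\sin j\theta+(\ell-j)\cos j\theta .
\]
For $j=1$ this is the first assertion. Let $2\leq j\leq m/2$ and $v=1-\cos j\theta$. Then
$v\leq 2j/m$ by concavity of the cosine, and $\ell\geq j-1\geq j/2$. As $x\cot x$
decreases, $\cot\theta\geq\frac j2\cot\frac{j\theta}2$, and so
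$\cot\theta\sin j\theta\geq j(1-v/2)$. Therefore
\[
D\geq\ell-v\Big(\ell-\frac j2\Big)\geq\ell-\frac{j(2\ell-j)}m\geq\frac{\ell(m-\ell)}m .
\]
If $m/2<j\leq m-2$, the same bound follows by passing to the complementary arc. If $j=m-1$
and $\ell\leq m/2$, the complementary arc is a corner, and
$D\geq(m-\ell)/2\geq\ell(m-\ell)/m$. For the second assertion we may take $j$ to be the
number of vertices on $\Gamma$; here $j\leq m-1$ because $j-1\leq\ell\leq m/2$.
\end{proof}

\begin{lemma}\label{centroid}
We have $\|c(\Gamma)-\frac12(A+B)\|^2\leq(\ell^2-D^2)/12$. If $\ell\leq m/2$, then
\[
(A-c(\Gamma))\cdot(B-c(\Gamma))<0 .
\]
\end{lemma}

\begin{proof}
Let $T(s)$, $0\leq s\leq\ell$, be the unit tangent of $\Gamma$. Integration by parts gives
\[
c(\Gamma)-\frac{A+B}2=-\frac1\ell\int_0^\ell\Big(s-\frac\ell2\Big)
\Big(T(s)-\frac{B-A}\ell\Big)ds .
\]
The squared $L^2$-norms of the two factors are $\ell^3/12$ and $\ell-D^2/\ell$, so the
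first assertion is the Cauchy--Schwarz inequality. Since $T$ is piecewise constant, the
inequality is strict unless $\Gamma$ is a segment. Thus $\ell\leq 2D$ implies
$\|c(\Gamma)-\frac12(A+B)\|^2<D^2/4$, which is the second assertion.
\end{proof}

\section{Voronoi regions for a uniform distribution on the boundary of a regular polygon}
\label{sec:cells}

Throughout this section $\alpha$ is an optimal set of $n$-means, $n\geq 2$. The
\emph{cell} of $a\in\alpha$ is $M(a|\alpha)\cap L$ with its isolated points removed. By
convexity, a cell is made of at most one segment from each side. By
Proposition~\ref{basic}, the cells cover $L$ without overlapping, and $a$ is the centroid
of its cell. A \emph{gap} of a cell $C$ is the closure of a component of $L\setminus C$.
We shall show that each cell has only one gap.

\begin{lemma}\label{gap}
Let $\Gamma$ be a gap of a cell $C$, with ends $A$ and $B$.

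$(i)$ $\Gamma$ is a union of cells, and it is not a segment.

$(ii)$ If $C$ is not a segment, if $|\Gamma|\leq2\|A-B\|$, and if all the cells in $\Gamma$
are arcs, then $\Gamma$ is a single cell.
\end{lemma}

\begin{proof}
$(i)$ Put $c=c(C)$, and let a cell $C'$ overlap $\Gamma$. The affine function
$f(z)=\|z-c\|^2-\|z-c(C')\|^2$ is positive almost everywhere on $C'$ and nonpositive at $A$
and $B$. As $L$ is a convex curve, $L\cap\{f>0\}$ is connected. It therefore lies in
$\Gamma$, and so does $C'$. The segment $AB$ lies in the convex set $M(c|\alpha)$, so it is
not a gap of $C$.

$(ii)$ Otherwise the cells $C_1,C_2\subset\Gamma$ that end at $A$ and $B$ are different.
We have $\|A-c\|=\|A-c(C_1)\|\leq|C_1|/2$, and likewise $\|B-c\|\leq|C_2|/2$. Hence
\[
\|A-c\|+\|B-c\|\leq|\Gamma|/2\leq\|A-B\|,
\]
and $c$ lies on the line $AB$. However, neither of the two arcs with ends $A,B$ is a
segment. So $C\setminus\{A,B\}$ lies strictly on one side of this line, and so does its
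centroid $c$. This is a contradiction.
\end{proof}

The next lemma is a second-order condition for optimality.

\begin{lemma}\label{second}
Suppose that a gap $\Gamma$ of a cell $C$ is a single cell, with ends $A,B$. Then $c(C)$ is
the mirror image of $c(\Gamma)$ in the line $AB$. With $\ell=|\Gamma|$, $D=\|A-B\|$, and
$\mu=|C|/(|C|+\ell)$, we have
\begin{equation}\label{sec1}
D^4\leq\tfrac43\,\mu^2\ell^2(\ell^2-D^2).
\end{equation}
If $\Gamma$ contains exactly one vertex, then $\mu\geq\cot^2\theta$.
\end{lemma}

\begin{proof}
Both $A$ and $B$ are equidistant from the two centroids, which gives the first assertion.
Let $y$ be the distance of either centroid from the line $AB$. Let $\Gamma$ run
counterclockwise from $A$ to $B$, and let $\sigma_A,\sigma_B\in[0,1]$ be the sines of the
angles between this line and the forward tangents of $L$ at $A$ and $B$.

For small $\eps>0$, transfer the segment of length $\eps$ following $A$ from $\Gamma$ to
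$C$, and the segment of length $\eps$ following $B$ from $C$ to $\Gamma$. For a point at
distance $d$ from the line $AB$, the squared distances to the two old centroids differ by
$4yd$. So, measured from the old centroids, the total squared distance grows by
$2y(\sigma_A+\sigma_B)\eps^2$. The two lengths do not change, and the two first moments
change by $\pm\eps(B-A)+O(\eps^2)$. Passing to the new centroids therefore saves
$\eps^2D^2(1/\ell+1/|C|)+O(\eps^3)$. By optimality,
\begin{equation}\label{sec2}
D^2\leq2\mu\ell y(\sigma_A+\sigma_B).
\end{equation}
Lemma~\ref{centroid} gives $y^2\leq(\ell^2-D^2)/12$, and \eqref{sec1} follows.

If $\Gamma$ contains exactly one vertex, it is a corner with arms $a,b\in(0,1)$. The vertex
is at distance $H=ab\sin(2\theta)/D$ from the line $AB$, and $y=H/2$, $\sigma_A=H/a$,
$\sigma_B=H/b$. By Lemma~\ref{chord} and \eqref{sec2},
\[
\ell^4\cos^4\theta\leq D^4\leq\mu\ell^2ab\sin^22\theta
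\leq\mu\ell^4\sin^2\theta\cos^2\theta . \qedhere
\]
\end{proof}

\begin{prop}\label{arcs4}
If $m\geq4$, then every cell is an arc.
\end{prop}

\begin{proof}
Suppose not. Among all gaps of disconnected cells, let $\Gamma$ be a shortest one, say a
gap of $C$, and let $\ell=|\Gamma|$. A disconnected cell inside $\Gamma$ would have a
shorter gap, so all the cells in $\Gamma$ are arcs. As $C$ has a second gap,
$0<|C|\leq m-2\ell$. By Lemmas~\ref{chord} and~\ref{gap}, $\Gamma$ is a single cell, and
Lemma~\ref{second} applies. Since $\mu<1\leq\cot^2\theta$, the gap contains at least two
vertices.

Put $t=\ell/(m-\ell)\in(0,1)$. Then $\mu\leq1-t$, and $\ell/D\leq1+t$ by
Lemma~\ref{chord}. From \eqref{sec1}, the inequality $2t\leq\frac12+2t^2$, and the
inequality of arithmetic and geometric means, we get the contradiction
\[
1\leq\tfrac43(1-t^2)^2(t^2+2t)\leq2(1-t^2)^2\big(\tfrac13+2t^2\big)
\leq2\big(\tfrac79\big)^3<1 . \qedhere
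\]
\end{proof}

For the triangle, Lemma~\ref{second} gives only $\mu\geq\frac13$ at a vertex, and we need
some further comparisons.

\begin{prop}\label{arcs3}
If $m=3$, then every cell is an arc.
\end{prop}

\begin{proof}
We begin with a computation. Suppose that a gap $\Gamma$ of a cell $C$ is a single cell and
is a corner with vertex $O$ and arms $a,b>0$. Take $O$ as the origin, and let $u,v$ be the
unit vectors along the arms, so that $u\cdot v=\frac12$. The foot of the perpendicular
from $O$ to the line through $au$ and $bv$ is
\[
F=\frac{ab\,\big((2b-a)u+(2a-b)v\big)}{2(a^2-ab+b^2)},\qquad\text{and}\qquad
H^2:=\|F\|^2=\frac{3a^2b^2}{4(a^2-ab+b^2)} .
\]
We have $c(\Gamma)=(a^2u+b^2v)/(2a+2b)$ and $c(\Gamma)\cdot F=H^2/2$. By
Lemma~\ref{second}, $c(C)=c(\Gamma)+F$, that is,
\begin{equation}\label{mirror}
c(C)=\frac{a(a^3-2a^2b+2ab^2+2b^3)\,u+b(b^3-2ab^2+2a^2b+2a^3)\,v}{2(a^3+b^3)} .
\end{equation}
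A disconnected cell is made of two or of three segments. We exclude these cases in turn.

\smallskip
Case 1. Some disconnected cell is made of two segments.

Such a cell has a gap at the common vertex $O$ of the two sides concerned. This gap is a
corner, with arms $a\geq b>0$ by Lemma~\ref{gap}$(i)$. Choose the cell $C$ so that this gap
$\Gamma$ is shortest. Then all the cells in $\Gamma$ are arcs, and $\Gamma$ is a single
cell by Lemmas~\ref{chord} and~\ref{gap}. Write $C=[a,Xa]u\cup[b,Yb]v$ with $X,Y>1$, and
put $t=a/b=1+\delta$. Comparing $2|C|\,c(C)=a^2(X^2-1)u+b^2(Y^2-1)v$ with \eqref{mirror},
we find
\[
\frac{X^2-1}{Y^2-1}=\frac{t^3-2t^2+2t+2}{2t^4+2t^3-2t^2+t}
=\frac{3+\delta+\delta^2+\delta^3}{3+11\delta+16\delta^2+10\delta^3+2\delta^4}
=:\rho\leq1 .
\]
So $X\leq Y$. The function $z\cdot F/H^2$ has mean $\frac32$ on $C$, and means
$\frac{1+X}2$ and $\frac{1+Y}2$ on the two segments of $C$. Hence $Y\geq2$, and
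$X^2\geq1+3\rho$. The product of $4(1+3\rho)(t+2\delta^2)-9t$ with the denominator of
$\rho$ displayed above is
\[
21-22\delta-15\delta^2+6\delta^3+104\delta^4+94\delta^5+16\delta^6
\geq10-26\delta^2+104\delta^4>0 .
\]
Since $(t^2-t+1)^2=(t+\delta^2)^2\geq t(t+2\delta^2)$, it follows that
$XY(t^2-t+1)>3t$. With $a'=Xa$ and $b'=Yb$, this says that $a'b'>4H^2$.

Now $S=\Gamma\cup C$ is a corner with arms $a',b'$. By \eqref{merge}, splitting $S$ into
$\Gamma$ and $C$ lowers $I$ by at most $|S|H^2/4$. Splitting $S$ into its two arms lowers
$I$ by
\[
\frac{a'b'}{|S|}\cdot\frac{a'^2-a'b'+b'^2}4\geq\frac{a'b'|S|}{16}>\frac{|S|H^2}4 .
\]
This contradicts optimality.

\smallskip
Case 2. Some disconnected cell $C$ is made of three segments.

Then $C$ has two or three gaps, each a corner with arms in $(0,1)$. The cells inside these
gaps are arcs by Case~1. So each gap is a single cell, by Lemmas~\ref{chord}
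and~\ref{gap}.

Suppose that there are three gaps. For one of them, with vertex $O$, arms $a,b$, and
length $\ell$, put $\nu=ab/\ell^2\in(0,\frac14]$. The computation above gives
\[
\frac{\|c(C)-O\|^2}{\ell^2}=\frac{\|c(\Gamma)-O\|^2+2H^2}{\ell^2}
=\frac{(1-\nu)(1-3\nu)}4+\frac{3\nu^2}{2(1-3\nu)}\leq\frac{27}{64},
\]
because this function of $\nu$ is convex on $[0,\frac14]$, with end values $\frac14$ and
$\frac{27}{64}$. The sum of the distances from a point to the three vertices is least at
the center, where it equals $\sqrt3$. Hence the gaps have total length at least $\frac83$.
So $|C|\leq\frac13$, and some gap has length at least $\frac89$. For that gap
$\mu\leq\frac3{11}<\frac13$, contrary to Lemma~\ref{second}.

Suppose that there are two gaps, so that $n=3$. Then $C$ consists of a corner of length
$\ell_1$ and a segment of length $\ell_2$ on the opposite side. The centroid of the corner
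is at distance at least $\sqrt3/4$ from that side. Put $s=\ell_1+\ell_2$. Here
$1/(12w^2)=7/192$, so \eqref{merge} and \eqref{J} give
\[
I(C)\geq\frac7{192}(\ell_1^3+\ell_2^3)+\frac{3\ell_1\ell_2}{16s}
=\frac{7s^3}{192}-\frac{\ell_1\ell_2}{64s}(7s^2-12).
\]
The two gaps together contribute at least $\frac7{192}\cdot\frac14(3-s)^3$. Therefore
\[
3V_3-\frac7{64}\geq\frac7{256}(s-1)^2(s+5)-\frac{\ell_1\ell_2}{64s}(7s^2-12).
\]
The right side is positive if $7s^2<12$. Otherwise, as $\ell_1\ell_2\leq s^2/4$, it is at
least $(21s^2-51s+35)/256$, which is also positive. But the three corners with arms
$\frac12,\frac12$ show that $3V_3\leq\frac7{64}$. This contradiction finishes the proof.
\end{proof}

\begin{prop}\label{half}
If $n\geq3$, then every cell has length at most $m/2$.
\end{prop}

\begin{proof}
A longer cell is not a segment, and its only gap is shorter than $m/2$ and consists of
$n-1\geq2$ cells, all arcs. This is excluded by Lemmas~\ref{chord} and~\ref{gap}.
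\end{proof}

\section{Quantization for a uniform distribution on the boundary of a regular polygon}
\label{sec:main}

For $n\geq2$, let $\X_n$ be the set of strictly increasing real sequences
$x=(x_i)_{i\in\Z}$ with $x_{i+n}=x_i+m$. Through the coordinates $x_0,\dots,x_{n-1}$ it is
an open convex subset of $\R^n$. The \emph{cut points} $\gamma(x_i)$ divide $L$ into $n$
arcs, whose lengths, first moments, and centroids are
\[
\ell_i=x_{i+1}-x_i,\qquad U_i=\int_{x_i}^{x_{i+1}}\gamma(s)\,ds,\qquad c_i=U_i/\ell_i .
\]
Put $\alpha(x)=\{c_0,\dots,c_{n-1}\}$, $h(s,t)=I(\gamma([s,t]))$, and
\begin{equation}\label{W}
W(x)=\sum_{i=0}^{n-1}h(x_i,x_{i+1})
=m\Big(\frac{\cot^2\theta}4+\frac1{12}\Big)-\sum_{i=0}^{n-1}\ell_i\|c_i\|^2 .
\end{equation}

By Propositions~\ref{arcs4} and~\ref{arcs3}, $\min W=mV_n$, and every optimal set is
$\alpha(x)$ for some minimizer $x$ of $W$. Conversely, if $x$ is a minimizer, then equality
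holds throughout
\[
mV_n\leq\int_L\min_i\|z-c_i\|^2ds\leq W(x).
\]
So $\alpha(x)$ is optimal, and its cells are the arcs of $x$. In particular, two minimizers
give the same optimal set exactly when they differ by a shift of the index. If $x$ is a
minimizer and $a,b\in\Z$, then the \emph{translate} $(x_{i+a}-b)_i$ and the
\emph{reflection} $(b-x_{a-i})_i$ are minimizers as well.

The function $h$ is of class $C^1$. With $c=c(\gamma([s,t]))$ we have
\begin{equation}\label{dh}
\partial_1h=-\|\gamma(s)-c\|^2,\quad \partial_2h=\|\gamma(t)-c\|^2,\quad
\partial_1\partial_2h=\frac{2(\gamma(s)-c)\cdot(\gamma(t)-c)}{t-s}.
\end{equation}
Hence the critical points of $W$ are the solutions of
\begin{equation}\label{canon}
\|\gamma(x_i)-c_{i-1}\|^2=\|\gamma(x_i)-c_i\|^2\qquad(0\leq i<n),
\end{equation}
which are called the \emph{canonical equations} in \cite{PRRSS,RR}.

\begin{defi}
A \emph{box} is a set $\{x\in\X_n: j_i\leq x_i\leq j_i+1\text{ for all }i\}$, where the
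$j_i$ are integers with $j_{i+n}=j_i+m$. A solution $x$ of \eqref{canon} is \emph{stable}
if no $x_i$ is an integer and the Hessian of $W$ at $x$ is positive semidefinite.
\end{defi}

On a box each $U_i$ is a quadratic polynomial in $x$, so that $W$ is a rational function
there. It need not be convex. The following lemma takes the place of convexity.

\begin{lemma}\label{fourth}
Let $x$ be a minimizer, and let $y$ be a minimizer or a stable solution that lies in a
common box with $x$. Then, along the segment $(1-\tau)x+\tau y$, $0\leq\tau\leq1$, the
function $W$ is constant and every $c_i$ is an affine function of $\tau$.
\end{lemma}

\begin{proof}
Along the segment, $\ell_i$ is a positive affine function of $\tau$, and $U_i$ is a
polynomial of degree at most two. We claim that
\[
\frac{d^4}{d\tau^4}\big(\ell_i\|c_i\|^2\big)=6\,\ell_i\,\|c_i''\|^2 .
\]
If $\ell_i$ is constant, then $c_i$ is a polynomial of degree at most two, and the claim is
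clear. Otherwise, division gives $c_i=Q+Z/\ell_i$ with $Q$ affine and $Z$ constant. Then
$\ell_i\|c_i\|^2-\|Z\|^2/\ell_i$ is a polynomial of degree at most three, and both sides of
the claim equal $24\|Z\|^2(\ell_i')^4/\ell_i^5$.

By \eqref{W}, the function $f(\tau)=W((1-\tau)x+\tau y)$ therefore satisfies
\begin{equation}\label{f4}
f^{(4)}=-6\sum_{i=0}^{n-1}\ell_i\|c_i''\|^2\leq0\qquad\text{on }[0,1],
\end{equation}
with one-sided derivatives at the ends. So $f''$ is concave. Since $W$ is $C^1$ on the open
set $\X_n$, the hypotheses give $f'(0)=f'(1)=0$, and then $f''(0)\geq0$ and $f''(1)\geq0$.
By concavity, $f''\geq0$ on $[0,1]$. As $\int_0^1f''=0$, we get $f''\equiv0$. Thus $f$ is
constant, and every $c_i''$ vanishes by \eqref{f4}.
\end{proof}

Next comes the crossing lemma of Aubry--Mather theory \cite{AL,B}. We include its proof,
because the twist condition $\partial_1\partial_2h<0$ is available here only for arcs that
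are not too long.

\begin{lemma}\label{order}
Let $n\geq3$, and let $x\neq y$ be minimizers. Then either $x_i<y_i$ for all $i$, or
$x_i>y_i$ for all $i$.
\end{lemma}

\begin{proof}
By \eqref{dh} and Lemma~\ref{centroid}, $\partial_1\partial_2h(s,t)<0$ for
$0<t-s\leq m/2$. Integrating over a rectangle, we obtain
\[
h(s,t')+h(s',t)\leq h(s,t)+h(s',t')\qquad\text{for } s\leq s'<t'\leq t\leq s+m/2 .
\]
By Proposition~\ref{half}, all the arcs of a minimizer have length at most $m/2$. So the
termwise minimum and maximum satisfy $W(x\wedge y)+W(x\vee y)\leq W(x)+W(y)$, and
$x\wedge y$ is a minimizer.

Now let $z\leq z'$ be any two minimizers with $z_i=z_i'=t$ for some $i$. Subtracting their
canonical equations gives
\[
\big[\partial_2h(z_{i-1},t)-\partial_2h(z'_{i-1},t)\big]
+\big[\partial_1h(t,z_{i+1})-\partial_1h(t,z'_{i+1})\big]=0 .
\]
Both brackets are nonnegative, and they vanish only if $z_{i\pm1}=z'_{i\pm1}$. By
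induction, $z=z'$.

We may assume that $x_0\leq y_0$. Applying the last paragraph to $x\wedge y\leq x$ gives
$x\leq y$. Applying it to $x\leq y$ shows that all these inequalities are strict.
\end{proof}

\begin{lemma}\label{unique}
For every $n\geq2$, a box contains at most one minimizer.
\end{lemma}

\begin{proof}
Let $x\neq y$ be minimizers in one box, and put $\xi_i=y_i-x_i$. We work on the segment of
Lemma~\ref{fourth}.

Let $n=2$. Neither cell is a segment, by Lemma~\ref{gap}$(i)$. So the box assigns
different sides to the two cut points, with unit tangents $T_0\neq T_1$. The coefficient
of $\tau^2$ in $U_0$ is $\frac12(\xi_1^2T_1-\xi_0^2T_0)\neq0$, and so $\|U_0\|^2$ has
degree four. Since $U_1=-U_0$, the last sum in \eqref{W} equals
$m\|U_0\|^2/(\ell_0\ell_1)$, which is not constant. This contradicts Lemma~\ref{fourth}.

Let $n\geq3$. By Lemma~\ref{order} we may assume that all $\xi_i>0$. Then no term of
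$z=\frac12(x+y)$ is an integer, so some interval $(z_i,z_{i+1})$ contains an integer. Let
$\xi(s)$ be the affine function with values $\xi_i,\xi_{i+1}$ at $z_i,z_{i+1}$, and let
$\eta$ be its slope. Write $[\,\cdot\,]$ for the increment from $z_i$ to $z_{i+1}$. At
$\tau=\frac12$ we have $\ell_i'=\eta\ell_i$, $U_i'=[\xi\gamma]$, and
$U_i''=[\xi^2\gamma']$. Hence
\[
\ell_ic_i''=U_i''-2\eta U_i'+2\eta^2U_i
=\Big[\xi^2\gamma'-2\eta\,\xi\gamma+2\eta^2\int_{z_i}^s\gamma\Big].
\]
The function in the last bracket has derivative zero between consecutive integers. At an
integer $j$ it jumps by $\xi(j)^2$ times
$\gamma(j+1)-2\gamma(j)+\gamma(j-1)=-4\kappa\gamma(j)$. Thus
\[
\ell_ic_i''=-4\kappa\sum_{z_i<j<z_{i+1}}\xi(j)^2\gamma(j).
\]
As $z_{i+1}-z_i\leq m/2$, the vertices in this sum lie in an open half-plane bounded by a
line through the origin. Their coefficients are positive. So $c_i''\neq0$, which again
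contradicts Lemma~\ref{fourth}.
\end{proof}

It remains to find the right box. We treat two-means first.

\begin{prop}\label{two}
For $n=2$, every minimizer has a translate $x$ with
$\lfloor x_i\rfloor=\lfloor im/2\rfloor$ for all $i$.
\end{prop}

\begin{proof}
Let $x$ be a minimizer, and choose integers $j_0,j_1$ with $j_i\leq x_i\leq j_i+1$. The
reflection $(j_0+j_1+1-x_{1-i})_i$ lies in the same box as $x$. By Lemma~\ref{unique},
$x_0+x_1=j_0+j_1+1$. This holds for every admissible choice of $j_0,j_1$, so neither $x_0$
nor $x_1$ is an integer. Put $j=j_1-j_0$ and $\ell=x_1-x_0\in(j-1,j+1)$. As neither cell is
a segment, $1\leq j\leq m-1$. After shifting the index if necessary, $j\leq m/2$. We have
to show that $j=\lfloor m/2\rfloor$.

Suppose that $j+1\leq m/2$. In the coordinates \eqref{coord} we have $s=t$, and the two cut
points are complex conjugates with real part
\[
\zeta=\tfrac12\cot\theta\cos j\theta-\tfrac12(\ell-j)\sin j\theta .
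\]
This expression is affine in $\ell$, and at $\ell=j\pm1$ it equals
$R\cos\ell\theta\geq R(1-2\ell/m)$. So $\zeta\geq R(1-2\ell/m)$. On the other hand, the two
centroids are real numbers $c<R$ and $-\ell c/(m-\ell)$, and their perpendicular bisector
passes through the cut points. As $\ell<m/2$, this gives the contradiction
\[
\zeta=\frac{c\,(m-2\ell)}{2(m-\ell)}<R\Big(1-\frac{2\ell}m\Big). \qedhere
\]
\end{proof}

\begin{prop}\label{pattern}
For $n\geq3$, every minimizer has a translate $x$ with
$\lfloor x_i\rfloor=\lfloor im/n\rfloor$ for all $i$.
\end{prop}

\begin{proof}
The terms of a minimizer take finitely many values modulo one. So we can pass to a
translate $x$ for which $x_0$ is the least nonnegative element of
$\{x_a-b:a,b\in\Z\}$. For $a,b\in\Z$, the periodic sequence $(x_{i+a}-b-x_i)_i$ has mean
$am/n-b$. By Lemma~\ref{order} it is everywhere positive, everywhere negative, or
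identically zero. Therefore
\[
x_a-b\geq0\iff x_a-b\geq x_0\iff am/n-b\geq0 .
\]
As $b$ is arbitrary, $\lfloor x_a\rfloor=\lfloor am/n\rfloor$.
\end{proof}

We can now state and prove the main theorem.

\begin{theorem}\label{main}
Let $P$ be the uniform distribution on the boundary $L$ of the regular $m$-gon, $m\geq3$,
and let $n\geq2$. Put $g=\gcd(m,n)$, $p=m/g$, and $q=n/g$.

$(i)$ The canonical equations \eqref{canon} have exactly one stable solution $x\in\X_n$
such that
\begin{equation}\label{box}
\lfloor im/n\rfloor<x_i<\lfloor im/n\rfloor+1\qquad\text{for all } i .
\end{equation}
The set $\alpha_n=\alpha(x)$ is an optimal set of $n$-means, its cells are the arcs
$\gamma([x_i,x_{i+1}])$, and $V_n=W(x)/m$.

$(ii)$ There are exactly $p$ optimal sets of $n$-means, namely
$e^{2\pi\ii b/m}\alpha_n$ for $0\leq b<p$. In particular, no cell of an optimal set ends
at a vertex.

$(iii)$ We have $x_{i+q}=x_i+p$, and $x_i+x_{a-i}=b$ whenever $a,b\in\Z$ and $bq-ap=1$. The
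symmetries of $L$ that preserve $\alpha_n$ are $g$ rotations and $g$ reflections.

$(iv)$ Side $j$ contains exactly
\[
k_j=\lceil(j+1)n/m\rceil-\lceil jn/m\rceil
\]
cut points. If $n\geq m$, then $\alpha_n$ consists of $m$ points inside the polygon, which
are the centroids of corners at the $m$ vertices, and of $k_j-1$ equally spaced points on
side $j$ for each $j$.
\end{theorem}

\begin{proof}
Let $K$ be the box with $j_i=\lfloor ip/q\rfloor$. By Propositions~\ref{two}
and~\ref{pattern}, every minimizer has a translate in $K$ that satisfies $x_i<j_i+1$ for
all $i$. By Lemma~\ref{unique}, this translate $x$ is the same for all minimizers.

The translate $(x_{i+q}-p)_i$ lies in $K$, so it equals $x$. If $bq-ap=1$, then
\[
j_{a-i}=b+\Big\lfloor\frac{-ip-1}q\Big\rfloor=b-1-j_i .
\]
So the reflection $(b-x_{a-i})_i$ lies in $K$, and it too equals $x$. This proves the two
identities in $(iii)$. Such $a,b$ exist, and so $x_i=b-x_{a-i}>b-j_{a-i}-1=j_i$. Thus $x$
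satisfies \eqref{box}, and as a minimizer it is stable. By Lemma~\ref{fourth}, any stable
solution in $K$ is a minimizer, and hence equals $x$. This proves $(i)$.

Every minimizer is a translate of $x$, so the optimal sets are the sets
$e^{2\pi\ii b/m}\alpha_n$, $b\in\Z$. Such a set equals $\alpha_n$ exactly when there is an
$a$ with $x_i+b=x_{i+a}$ for all $i$. Averaging over $i$ then gives $b=ap/q$, so that
$p\mid b$. The converse follows from $x_{i+q}=x_i+p$. This proves $(ii)$, and shows that
exactly $g$ rotations of $L$ preserve $\alpha_n$. One reflection preserves $\alpha_n$ by
the second identity in $(iii)$, and so exactly $g$ reflections do.

By \eqref{box}, $j<x_i<j+1$ if and only if $jn/m\leq i<(j+1)n/m$, which gives $k_j$. If
$n\geq m$, then all $k_j\geq1$. The cells are then $m$ corners with positive arms, and
$k_j-1$ segments on side $j$ for each $j$. By \eqref{canon}, consecutive segments have the
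same length. This proves $(iv)$.
\end{proof}

In two families the symmetries in $(iii)$ lead to closed formulas. Up to scaling, the first
is that of \cite[Proposition~2.3]{HMRT}; for $m=6$, where $w=4/\sqrt{13}$, it is
\cite[Theorem~3.8]{PRRSS}.

\begin{prop}\label{closed}
$(i)$ If $n=mk$, then the optimal set is unique. With $d=1/(k-1+w)$, its cells are $m$
corners with both arms $wd/2$, and $k-1$ segments of length $d$ on each side. Moreover,
$V_n=d^2/12$.

$(ii)$ If $n\geq2$ divides $m$, then $x_i=\frac12+im/n$. The optimal sets are the vertex
sets of $m/n$ regular $n$-gons (antipodal pairs if $n=2$) of circumradius $R_n$, where
\[
R_n=\frac nm\Big(\frac{\cot^2\theta}2+\frac14\Big)\sin\frac\pi n,
\qquad\text{and}\qquad V_n=\frac{\cot^2\theta}4+\frac1{12}-R_n^2 .
\]
\end{prop}

\begin{proof}
$(i)$ Here $p=1$, and $(a,b)=(-1,0)$ gives $x_{-1}=-x_0$. So every corner has both arms
equal to $x_0$, and its ends are at distance $x_0/w$ from its centroid. By \eqref{canon},
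the other cells, if there are any, have length $d=2x_0/w$. Now $2x_0+(k-1)d=1$ determines
$d$, and \eqref{J} gives $V_n=(w+k-1)d^3/12$.

$(ii)$ Here $q=1$, and $(a,b)=(0,1)$ gives $x_0=\frac12$. A cell is a union of $p$
consecutive corners with arms $\frac12,\frac12$, and such a corner at $\gamma(j)$ has
centroid $(1-\kappa/2)\gamma(j)$. Summing a geometric progression, we get
$\|c_i\|=(1-\kappa/2)R\sin(p\theta)/(p\sin\theta)=R_n$. The value of $V_n$ follows from
\eqref{W}.
\end{proof}

\begin{remark}\label{hex}
Let $m=6$. Proposition~\ref{closed} confirms the values $V_2=\frac{71}{144}$ and
$V_3=\frac{199}{768}$ found in \cite{PRRSS}. Three other statements of that paper have to
be changed.

$(a)$ For $n=4$, Theorem~\ref{main} gives $(x_0,x_1,x_2,x_3)=(t,2-t,3+t,5-t)$ for some
$t\in(0,1)$. For a sequence of this form,
\[
\frac W2=\frac{13}{24}(1-t)^3+\frac1{12}+\frac t2+\frac{t^2}2+\frac{2t^3}3
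-\frac{3t^4}{4(1+2t)} .
\]
The derivative vanishes when $24t^4-124t^3-103t^2+2t+9=0$. This equation has exactly one
root in $(0,1)$, namely $t\approx0.2664$, and so $V_4\approx0.15867$. The set in
\cite[Proposition~3.6]{PRRSS} has error $\frac{23}{144}\approx0.15972$ and is not optimal.
Already $t=\frac14$ gives $W/6=\frac{61}{384}<\frac{23}{144}$.

$(b)$ The five-point set in \cite[Proposition~3.7 and Figure~2]{PRRSS} has a cut point at
a vertex. By Theorem~\ref{main}$(ii)$ it is not optimal. There are six optimal sets of
five-means.

$(c)$ For $n=6k+r$ with $k\geq1$ and $r=1,2,3,4,5$, the numbers of optimal sets are
$6,3,2,3,6$. The number $\binom6r$ stated in \cite[Remark~3.9]{PRRSS} is therefore too
large for $r=2,3,4$. The sides that carry an additional point cannot be chosen freely: they
are opposite for $r=2$, they alternate for $r=3$, and for $r=4$ the two remaining sides are
opposite.
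\end{remark}

\section{Quantization errors for large $n$}\label{sec:asy}

It is known that $n^2V_n\to m^2/12$ (see \cite[Theorem~2.4]{HMRT}, rescaled to sides of
length one). Theorem~\ref{main} allows a much finer statement. Its first two terms are what
one would get from Proposition~\ref{closed}$(i)$ if the sides did not interact, and the
third term measures their interaction.

\begin{theorem}\label{asy}
Fix $m\geq3$, let $n=mk+r$ with $0\leq r<m$, and put
$\beta=(2-\kappa w^2)/(8\kappa w)$. Then, as $k\to\infty$,
\[
V_n=\frac{m-r}{12m(k-1+w)^2}+\frac r{12m(k+w)^2}
-\frac{\beta\min\{r,m-r\}}{mk^5}+O(k^{-6}),
\]
where the implied constant depends only on $m$. For the hexagon, $\beta=11/(4\sqrt{13})$.
\end{theorem}

\begin{proof}
Of the numbers $k_0,\dots,k_{m-1}$ in Theorem~\ref{main}, $r$ equal $k+1$ and the others
equal $k$. Also, $k_{j-1}+k_j$ is $\lfloor2n/m\rfloor$ or $\lceil2n/m\rceil$. So no two
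neighbors both equal $k+1$ if $r\leq m/2$, and no two both equal $k$ if $r\geq m/2$. Hence
$k_{j-1}\neq k_j$ for exactly $2\min\{r,m-r\}$ residues $j$ modulo $m$.

Put $N_j=k_j-1+w$ and $\lambda_j=1/(4N_j^2)$. Consider any element of $\X_n$ that satisfies
\eqref{box}. Let its corner at $\gamma(j)$ have the arm $a_j$ on side $j-1$ and the arm
$b_j$ on side $j$, and let its $k_j-1$ segments on side $j$ have lengths $d_{j\nu}$. Since
$b_j+a_{j+1}+\sum_\nu d_{j\nu}=1$, we can write
\begin{align}
W={}&\sum_j\Big(\lambda_j-\frac{k_j-1}{6N_j^3}\Big)
-\sum_j\big(\lambda_{j-1}a_j+\lambda_jb_j-J(a_j,b_j)\big)\notag\\
&+\frac1{12}\sum_{j,\nu}\Big(d_{j\nu}-\frac1{N_j}\Big)^2\Big(d_{j\nu}+\frac2{N_j}\Big).
\label{dual}
\end{align}
Let $G_j$ be the maximum of $\lambda_{j-1}a+\lambda_jb-J(a,b)$ over $a,b\geq0$, where
$J(0,0)=0$. By Theorem~\ref{main} and \eqref{dual},
\[
mV_n\geq W_*:=\sum_j\Big(\lambda_j-\frac{k_j-1}{6N_j^3}-G_j\Big).
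\]

To compute $G_j$, write $\lambda_{j-1}=\lambda(1+\eps)$, $\lambda_j=\lambda(1-\eps)$,
$a=s(1+u)/2$, and $b=s(1-u)/2$, with $|u|\leq1$. The function to be maximized becomes
\[
\lambda s(1+\eps u)-\frac{s^3\psi(u)}{12w^2},\qquad\text{where}\quad
\psi(u)=1+\tfrac34\kappa w^2u^2(2-u^2).
\]
For fixed $u$ it is largest at $s=2w\sqrt{\lambda(1+\eps u)/\psi(u)}$, where it equals
$\frac43w\lambda^{3/2}(1+\eps u)^{3/2}\psi(u)^{-1/2}$. Comparison with $u=0$ shows that a
maximizing $u$ satisfies $(1+\eps u)^3\geq\psi(u)\geq1+\frac34\kappa w^2u^2$, so that
$u=O(\eps)$. In this range
\[
(1+\eps u)^{3/2}\psi(u)^{-1/2}=1+\tfrac32\eps u-\tfrac34\kappa w^2u^2+O(\eps^4),
\]
and the maximum is $1+3\eps^2/(4\kappa w^2)+O(\eps^4)$. On the other hand,
\[
\frac w{12}\big(N_{j-1}^{-3}+N_j^{-3}\big)
=\frac{2w}3\big(\lambda_{j-1}^{3/2}+\lambda_j^{3/2}\big)
=\frac{4w}3\lambda^{3/2}\Big(1+\frac38\eps^2+O(\eps^4)\Big).
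\]
Therefore
\[
G_j=\frac w{12}\big(N_{j-1}^{-3}+N_j^{-3}\big)+4\beta\lambda^{3/2}\eps^2
+O(\lambda^{3/2}\eps^4).
\]
Here $\lambda^{3/2}=1/(8k^3)+O(k^{-4})$. Moreover, $\eps=0$ if $k_{j-1}=k_j$, and
$|\eps|=1/k+O(k^{-2})$ otherwise. Summing over $j$, we obtain
\[
W_*=\sum_j\frac1{12N_j^2}-\frac{\beta\min\{r,m-r\}}{k^5}+O(k^{-6}).
\]

For the upper bound, let each pair $(a_j,b_j)$ attain $G_j$. Then all the arms are
$w/(2k)+O(k^{-2})$. For large $k$, divide the rest of side $j$ into $k_j-1$ equal segments.
Their length is $(1-b_j-a_{j+1})/(k_j-1)=1/N_j+O(k^{-3})$. The last sum in \eqref{dual}
then has $O(k)$ terms, each of size $O(k^{-7})$. Hence $mV_n\leq W_*+O(k^{-6})$, and the
theorem follows.
\end{proof}

We close with a question.

\subsection*{Open question}
The computation in Lemma~\ref{fourth} is valid on any polygonal curve, whereas
Section~\ref{sec:cells} uses the shape of a regular polygon. For which convex polygons are
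all the cells of every optimal set of $n$-means arcs, for every $n\geq2$?

\end{document}
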